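# On the Consistency Threshold of Cyclic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional probability tables of an acyclic Bayesian network always fit a joint distribution. With directed cycles they may contradict each other, and it has been suggested that they usually do, because the constraints are over-determined. We test this suggestion on networks with a random graph and independent random table entries, and find a sharp threshold. For entries $p$ uniform in $(0,1)$, it lies at the edge density
$$\alpha_c=\log_2\int_0^1 p^{-p}(1-p)^{-(1-p)}\,dp\approx 0.745 .$$
First, below this density and for superlogarithmic average degree, there is with high probability a strictly positive distribution that matches every table exactly and satisfies every $d$-separation independence. In particular, almost all large networks without self-loops are consistent. Second, above the threshold, every distribution misses the tables by a constant on average. The linear constraints remain solvable over the reals at every fixed density below one, so the obstruction is nonnegativity alone.

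## 1 Introduction

A *Bayesian network* (BN) describes a joint distribution by a directed graph on random variables and one *conditional probability table* (CPT) per node. If the graph is acyclic, the tables can be written down separately. Whatever probabilities they contain, the chain rule yields a distribution that reproduces all of them. Cycles remove this guarantee.

Suppose that a model of a regulatory system is assembled from many experiments, each reporting how one gene responds to its regulators. The resulting graph will contain feedback. Before posing any inference query, one would like to know whether some joint distribution has the reported conditionals. For two variables that depend only on each other, the answer is almost always no, since their tables must satisfy a polynomial equation [3].

Baier, Dubslaff, Hermanns, and Käfer [4] define a *constraints semantics* for cyclic BNs. It consists of the distributions that agree with the CPTs and with the independencies of the graph. They remark informally that this set should be empty for most cyclic networks, on the grounds that the constraints are over-determined. They then develop limit semantics, which always exist but relax agreement with the CPTs on a cutset. Their remark raises a question that does not seem to have been studied: *is a typical cyclic BN inconsistent?*

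In this paper, we answer the question for networks on $n$ nodes in which each edge is present with probability $\alpha$ and the table entries are drawn independently from a symmetric law $\lambda$. The answer changes at
$$\alpha_c(\lambda)=\log_2 \mathbb E_{p\sim\lambda}\,2^{h(p)},$$
where $h$ is the binary entropy. First, we show that the constraints semantics is non-empty with high probability below $\alpha_c$, provided that $\alpha n/\log n\to\infty$. This covers a uniformly chosen graph with uniformly chosen entries, although such a graph has about $n^2/8$ cycles of length two. Second, we show that above $\alpha_c$ no distribution is even approximately consistent. Along the way we prove that the CPT constraints are linearly independent on both sides of the threshold.

### 1.1 Notation

Let $V$ be a set of $n$ Boolean variables. *Assignments* are elements $x,y\in\{0,1\}^V$, and distance between them is Hamming distance. Logarithms have base 2, and $h(p)=-p\log p-(1-p)\log(1-p)$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Asymptotic inequalities are claimed for sufficiently large $n$.

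*Graph Notations.* Graphs on $V$ are directed and have no self-loops. Opposite edges are allowed. We write $\mathit{Pre}(v)$ for the parents of $v$ and $\mathit{Fam}(v)=\mathit{Pre}(v)\cup\{v\}$ for its *family*. For $J\subseteq V$, let $\mathit{Pre}(J)=\bigcup_{u\in J}\mathit{Pre}(u)$.

*Averaging Operators.* For $S\subseteq V$ and a real function $f$ on assignments, $A_Sf(x)$ is the uniform average of $f$ over the assignments that agree with $x$ on $S$. Thus $A_SA_{S'}=A_{S\cap S'}$. Functions and tuples of functions carry the maximum norm $\|\cdot\|$, and operators carry the induced norm. Inside a product of operators, a function stands for multiplication by that function.

## 2 Random Bayesian Networks

A *generalized Bayesian network* (GBN) $\mathcal B$ consists of a graph $\mathcal G$, possibly cyclic, and an *entry* $p_v(c)=\Pr(v{=}1\mid c)$ for each node $v$ and assignment $c$ of its parents. The definition in [4] also allows a joint distribution on the parentless nodes. Our networks have no such nodes w.h.p.

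An assignment $x$ *reads* one entry of each table, which we denote by $p_v(x)$. Its *likelihood* at $v$ is
$$L_v(x)=\begin{cases}p_v(x)&\text{if }x_v=1,\\ 1-p_v(x)&\text{if }x_v=0.\end{cases}$$

**Definition 1 (Consistency and defect).** A distribution $\mu$ on assignments is *CPT-consistent* [4] if, for all $v$ and $c$,
$$\mu(v{=}1,c)=\mu(c)\,p_v(c).\tag{CPT}$$
The set of these distributions is $[\![\mathcal B]\!]_{\mathrm{CPT}}$. The *defect* of an arbitrary distribution $\mu$ is
$$\operatorname{def}(\mu)=\frac1n\sum_v\operatorname{def}_v(\mu),\qquad \operatorname{def}_v(\mu)=\sum_c\bigl|\mu(v{=}1,c)-\mu(c)\,p_v(c)\bigr| .$$

*Example 1.* Let $u$ and $v$ be each other's only parents, with all entries in $(0,1)$. A CPT-consistent distribution is positive on all four assignments of $u,v$. Computing its odds ratio from either table gives
$$\frac{p_u(1)(1-p_u(0))}{p_u(0)(1-p_u(1))}=\frac{p_v(1)(1-p_v(0))}{p_v(0)(1-p_v(1))}.$$
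For independent uniform entries, this equation holds with probability zero.

**Definition 2 (Random GBN).** A probability law $\lambda$ on $(0,1)$ is *admissible* if

- it is invariant under $p\mapsto1-p$,
- it is not concentrated at $1/2$, and
- $\lambda((0,t))=O(t^\nu)$ as $t\to0$, for some $\nu>0$.

In the *random GBN* $\mathcal B(n,\alpha,\lambda)$, each ordered pair of distinct nodes is an edge independently with probability $\alpha=\alpha(n)$. Given the graph, all entries are independent with law $\lambda$. We put $d=\alpha n$.

Throughout, $\lambda$ is fixed and admissible. The uniform law and all symmetric beta laws qualify. By symmetry, for every fixed graph and assignment $x$, the likelihoods $L_v(x)$ are independent with law $\lambda$. For a function $\varphi$ on $(0,1)$, we write $\mathbb E\varphi$ for its mean under $\lambda$.

*Independence.* A simple path, with edges traversed in either direction, is *blocked* by a set $Z$ if it has an inner non-collider in $Z$, or a collider that neither lies in $Z$ nor has a descendant there. For pairwise disjoint $X,Y,Z$, the sets $X$ and $Y$ are *$d$-separated* given $Z$ if all such paths between them are blocked. Let $\mathcal I$ be the set of these triples. The semantics $[\![\mathcal B]\!]_{\mathrm{CPT}\text{-}\mathcal I}$ of [4] consists of the CPT-consistent distributions that satisfy $X\perp Y\mid Z$ for every triple in $\mathcal I$.

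In a strongly connected graph, these additional constraints do not affect existence. The proof combines two classical tools, maximum entropy [6] and moralization [16].

**Lemma 1.** *If $\mathcal G$ is strongly connected and $[\![\mathcal B]\!]_{\mathrm{CPT}}$ contains a strictly positive distribution, then so does $[\![\mathcal B]\!]_{\mathrm{CPT}\text{-}\mathcal I}$.*

## 3 The Threshold

We explain informally where the constant comes from and then state the result.

### 3.1 Intuition

Consider weights of the form $\prod_v\varphi(L_v(x))$ with $\mathbb E\varphi=1$. Fix the values on $\mathit{Fam}(v)$ and average over the remaining variables. If the other factors average out, the result is close to $\varphi(L_v)$. This agrees with the table of $v$ whenever
$$\frac{\varphi(p)}{\varphi(1-p)}=\frac{p}{1-p}.$$
The chain rule corresponds to $\varphi(p)=2p$, but $p$ may be multiplied by any positive symmetric function.

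The weight concentrates on a fraction of about $2^{-n\mathbb E[\varphi\log\varphi]}$ of all assignments, while each average ranges over about $2^{(1-\alpha)n}$ assignments. Averaging should therefore work when $\mathbb E[\varphi\log\varphi]<1-\alpha$. The best choice turns out to be
$$g(p)=2^{1-\alpha_c}\,p\,2^{h(p)},$$
which favors assignments that read entries close to $1/2$. Two difficulties remain. Below the threshold, approximate agreement must be made exact without creating negative probabilities. Above it, distributions of every form must be excluded.

### 3.2 Formal Statement

Let $\alpha_c=\log\mathbb E\,2^{h}$, which lies in $(0,1)$. Direct calculation gives $p\le g(p)\le4$ and
$$p\log g(p)+(1-p)\log g(1-p)=1-\alpha_c\qquad\text{for every }p\in(0,1).\tag{1}$$
Pairing $p$ with $1-p$ and using the symmetry of $\lambda$, we obtain
$$\mathbb Eg=1,\qquad \mathbb E[g\log g]=1-\alpha_c .\tag{2}$$

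**Theorem 1.** *Let $\mathcal B=\mathcal B(n,\alpha,\lambda)$.*

*(a) If $\alpha n/\log n\to\infty$ and $\limsup\alpha<\alpha_c$, then w.h.p. $[\![\mathcal B]\!]_{\mathrm{CPT}\text{-}\mathcal I}$ contains a strictly positive distribution.*

*(b) If $\liminf\alpha>\alpha_c$, then there is a constant $c_0>0$ such that w.h.p. every distribution $\mu$ has $\operatorname{def}(\mu)\ge c_0$. In particular, $[\![\mathcal B]\!]_{\mathrm{CPT}}=\varnothing$ w.h.p.*

For the uniform law, Jensen's inequality gives $\alpha_c\ge\mathbb Eh=1/(2\ln2)>1/2$. Taking $\alpha=1/2$ yields the following.

**Corollary 1.** *Choose a graph uniformly among all directed graphs without self-loops on $n$ labeled nodes, and choose its entries independently and uniformly. Then w.h.p. $[\![\mathcal B]\!]_{\mathrm{CPT}\text{-}\mathcal I}\neq\varnothing$.*

*Example 2.* If each entry is $p$ or $1-p$ with equal probability, then $\alpha_c=h(p)$. A uniformly chosen graph is thus w.h.p. consistent with entries from $\{0.2,0.8\}$, where $\alpha_c\approx0.722$. It is w.h.p. inconsistent with entries from $\{0.1,0.9\}$, where $\alpha_c\approx0.469$.

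Part (a) needs a growth condition on $d$. For constant $d>0$, a pair of nodes as in Example 1 occurs with probability bounded away from zero.

## 4 Below the Threshold

In this section, $d/\log n\to\infty$ and $\alpha\le\bar\alpha$ for a constant $\bar\alpha<1$. Put
$$k=1+\left\lceil\frac{3\log n}{\log(1/\alpha)}\right\rceil,\qquad K=n^{14k}.$$
If $d\le\sqrt n$, then $k\le7$. Otherwise, $k=O(\log n)$. In both cases $k\log n=o(d)$, so $K=2^{o(d)}$.

### 4.1 Approximate Solutions

The averaging argument of Section 3.1 becomes valid once assignments of excessive weight are discarded. We allow a small perturbation of $g$ for later use.

**Lemma 2 (Approximation).** *Suppose $\bar\alpha<\alpha_c$. Let $\varphi=\varphi_n$ be positive deterministic functions on $(0,1)$ with $\mathbb E\varphi=1$ and $\varphi\le(1+o(1))g$ uniformly. Then w.h.p. there is a function $Y\ge0$ on assignments such that*
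$$\max_v\left\|\frac{A_{\mathit{Fam}(v)}Y}{\varphi(L_v)}-1\right\|\le2^{-\Omega(d)} .$$

### 4.2 Solving the Linear Constraints

Entries very close to 0 or 1 need separate treatment. For a deterministic $\tau=\tau(n)\in[0,1/4]$, let $[p]_\tau$ be the point of $[\tau,1-\tau]$ nearest to $p$, and put $q_v=[p_v]_\tau$. Define a linear map $T$ by
$$(Tf)_v=A_{\mathit{Pre}(v)}\bigl[(x_v-q_v)f\bigr].$$
Its codomain consists of all tuples $(t_v)_{v\in V}$ in which $t_v$ depends only on the parents of $v$. For $\tau=0$, the equation $T\mu=0$ is (CPT).

**Lemma 3 (Correction).** *W.h.p., $T$ has a linear right inverse $R$ with $\|R\|\le K$, and every function in the range of $R$ has sum zero.*

The lemma holds for every $\bar\alpha<1$. Its proof corrects one table at a time, using functions whose marginals on all other families vanish.

### 4.3 Exact Solutions

The error $2^{-\Omega(d)}$ in Lemma 2 outweighs the norm $2^{o(d)}$ in Lemma 3. However, $Y$ may vanish in places, so even a tiny correction could destroy nonnegativity. We therefore add a small positive background to $Y$. The function $\varphi$ is chosen to cancel the error that this background would otherwise cause.

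**Lemma 4 (Positivity).** *If $\bar\alpha<\alpha_c$, then w.h.p. $[\![\mathcal B]\!]_{\mathrm{CPT}}$ contains a strictly positive distribution.*

The graph is strongly connected w.h.p., so Lemmas 1 and 4 prove Theorem 1(a). Lemma 3 with $\tau=0$ shows that $T$ is surjective even on functions of sum zero. Together with Lemma 4, this gives the following.

**Corollary 2.** *W.h.p., the equations (CPT) and $\sum_x\mu(x)=1$ have linearly independent left-hand sides when written in standard form, and hence have a real solution. If $\bar\alpha<\alpha_c$, then w.h.p. the polytope $[\![\mathcal B]\!]_{\mathrm{CPT}}$ has dimension $2^n-1-\sum_v2^{|\mathit{Pre}(v)|}$.*

## 5 Above the Threshold

Fix constants $\alpha_c<b<a<\alpha_0<1$ such that $\alpha\ge\alpha_0$ for large $n$. Define $\varepsilon>0$ by $\log(1+\varepsilon)=(b-\alpha_c)/2$, and put
$$\hat g=\frac{g+\varepsilon}{1+\varepsilon},\qquad w(x)=\prod_v\hat g(L_v(x)).$$
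Then $\mathbb E\hat g=1$, $\hat g\le4$, and $\log\hat g$ is bounded.

**Definition 3 (Heavy assignments and exposed nodes).** An assignment $x$ is *heavy* if $w(x)\ge2^{(1-b)n}$. A node $v$ is *exposed* at $y$ if some heavy assignment agrees with $y$ on $\mathit{Pre}(v)$ and differs from $y$ at $v$.

By Markov's inequality, a fixed node is unlikely to be exposed at a fixed assignment. Since a distribution may concentrate on exceptional assignments, we need a bound that holds for all of them at once.

**Lemma 5 (Exposure).** *W.h.p., at every assignment only $O(\log^2n)$ nodes are exposed.*

On the other hand, identity (1) forces a distribution of small defect to give constant mass to the heavy assignments. Redrawing a node from its table nearly preserves the marginal on its family, and this forces many nodes to be exposed.

**Lemma 6.** *There are constants $c_1,c_2>0$ such that w.h.p. every distribution $\mu$ satisfies*
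$$\frac1n\sum_v\mu\{y: v\text{ is exposed at }y\}\ \ge\ c_1-c_2\operatorname{def}(\mu).$$

By Lemma 5, the left-hand side is $o(1)$ uniformly in $\mu$. This proves Theorem 1(b) with $c_0=c_1/(2c_2)$. The bound applies to every semantics that returns joint distributions, including the limit semantics of [4] for any cutset.

## 6 Related Work

Tulupyev and Nikolenko [17] interpret a feedback cycle as a possibly empty family of distributions and study consistency checking. The general constraints semantics, and the remark that prompted our question, are due to Baier et al. [4]. They do not specify a probability model for "most" networks, and Definition 2 is our formalization.

*Compatibility of conditional distributions* is a classical topic [3]. When each variable is conditioned on all others, the compatible tables are described by polynomial equations [15]. This is the case $\alpha=1$, and such incompatibility also arises in dependency networks [12]. General compatibility criteria appear in [5, 14], and Emerson [7] determines the complexity of the problem for succinctly encoded pairs of conditionals. These works concern given tables. We know of no earlier threshold theorem for the compatibility of random ones.

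*Random models.* Definition 2 is a probabilistic counterpart of Kauffman's random Boolean networks [13]. Gao [10] studies transitions in the tractability of inference in random BNs, and Finger and De Bona [8] observe a transition experimentally for probabilistic satisfiability. Wendel's theorem [18] gives the probability that independent symmetric random vectors contain the origin in their convex hull. Our question has the same form, but the columns of (CPT) are dependent and not symmetric. The answer also differs: Wendel's transition occurs at one equation per two unknowns, whereas ours occurs at only $2^{(\alpha_c+o(1))n}$ equations in $2^n$ unknowns.

*Techniques.* Optimizing the weights in a moment computation follows Achlioptas and Peres [2]. Truncating large weights is standard in the approximation of channel output statistics [11]. Signed solutions of marginal problems are well known, see [1]. What we need in addition is the norm bound of Lemma 3. The use of Hölder's inequality in Lemma 5 is a case of Finner's inequality [9].

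## 7 Conclusion

For random cyclic BNs, the constraints semantics passes from non-empty to empty at the edge density $\log\mathbb E\,2^{h(p)}$. A uniformly chosen network lies on the consistent side. Beyond the threshold, and short of density one, the equations still have real solutions, but no probability distribution comes close to satisfying them. The results are asymptotic and concern Boolean variables with independent symmetric entries. They leave open the critical window around $\alpha_c$ and the range in which $d$ tends to infinity no faster than $\log n$.

## A Appendix

We prove the lemmas in the order in which they were stated.

### Proof of Lemma 1

Let $\mu$ maximize entropy on the compact convex set $[\![\mathcal B]\!]_{\mathrm{CPT}}$. It is strictly positive, since otherwise moving toward a positive member would increase entropy with infinite slope.

Let non-empty sets $X,Y$ be $d$-separated given $Z$. A directed path leads from $X$ to $Y$, so $Z\ne\varnothing$. By strong connectivity, no collider then blocks a path.

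Form an undirected graph $H$ by joining any two nodes that lie in a common family. Suppose $H-Z$ has a path from $X$ to $Y$, and take a shortest one. Between consecutive nodes that are not adjacent in $\mathcal G$, insert a common child as a collider. The shortest path has no chords, so the inserted nodes are distinct and do not lie on it. We obtain a simple path in $\mathcal G$ whose non-colliders avoid $Z$. It is unblocked, a contradiction.

Hence $V\setminus Z$ splits into sets $U\supseteq X$ and $W\supseteq Y$ such that no family meets both. The distribution
$$\mu'(x)=\mu(x_{U\cup Z})\,\mu(x_{W\cup Z})/\mu(x_Z)$$
has the same family marginals as $\mu$ and is thus CPT-consistent. Its entropy exceeds that of $\mu$ by the conditional mutual information $I_\mu(U;W\mid Z)$. This quantity must vanish, so $X\perp Y\mid Z$. ∎

### Estimates for Lemmas 2–4

Under the assumptions of Section 4, fix $\delta\in(0,1/2)$ and put $j_0=\lceil1/(\delta\alpha)\rceil$. Note that $j_0\log n=o(n)$. For some constant $\beta>0$, the following hold w.h.p.

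- **(G1)** $\mathcal G$ is strongly connected, and all in-degrees are at most $2d$.
- **(G2)** $|\mathit{Pre}(v)\setminus(\mathit{Fam}(u)\cup\mathit{Fam}(u'))|\ge\beta d$ whenever $v\notin\{u,u'\}$. Here $u=u'$ is allowed.
- **(G3)** The families of any $k$ distinct nodes have fewer than $k$ nodes in common.
- **(G4)** If $v\notin J$ and $|J|\le j_0$, then $|\mathit{Pre}(J)\setminus\mathit{Fam}(v)|\ge\beta|J|d$. If $|J|=j_0$, this size is also at least $(1-\bar\alpha-3\delta)n$.

Strong connectivity fails with probability at most $\sum_{0<j<n}\binom nj(1-\alpha)^{j(n-j)}=o(1)$. The degree bound and (G2) follow from Chernoff bounds with failure probability $e^{-\Omega(d)}$ and a union bound over at most $n^3$ choices. Property (G3) fails with probability at most $n^{2k}\alpha^{k(k-1)}\le n^{-k}$.

The size in (G4) is at least a binomial variable with $n-|J|-1$ trials and success probability $(1-\alpha)(1-(1-\alpha)^{|J|})$. Its mean is $\Omega(|J|d)$, because $\alpha|J|\le1/\delta+1$. It falls below $1-\delta$ times its mean with probability $e^{-\Omega(|J|d)}$, which suffices for a union bound over $n^{|J|+1}$ choices and all $|J|\ge1$. The second assertion follows from $(1-\alpha)^{j_0}\le e^{-1/\delta}\le\delta$.

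We fix a graph with these properties. For a deterministic function $\zeta\colon(0,1)\to[-1,1]$, possibly depending on $n$, we have w.h.p.
$$\bigl\|A_{\mathit{Fam}(u)\cup\mathit{Fam}(u')}\,\zeta(p_v)-\mathbb E\zeta\bigr\|\le2^{-\beta d/4}\qquad\text{whenever }v\notin\{u,u'\}.\tag{3}$$
Indeed, by (G2), each average involves at least $2^{\beta d}$ independent entries with equal weights. Hoeffding's inequality bounds the total failure probability by $2n^32^n\exp(-2^{\beta d/2}/2)=o(1)$.

### Proof of Lemma 2

Choose $\delta,r',r$ with $1-\alpha_c<r'<r<1-\bar\alpha-3\delta$. By (2), the function $s\mapsto\log\mathbb Eg^{1+s}$ vanishes at 0 and has derivative $1-\alpha_c$ there. Hence there is a constant $s>0$ with $\mathbb E\varphi^{1+s}\le2^{sr'}$ for large $n$. Also $\varphi\le8$. Define
$$W_u(x)=\prod_{u'\ne u}\varphi(L_{u'}(x)),\qquad Y(x)=\mathbf 1\Bigl[\max_uW_u(x)\le2^{rn}\Bigr]\prod_u\varphi(L_u(x)).$$

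Fix $v$ and condition on its table. Let $\Phi$ be the set of all assignments with some given values on $\mathit{Fam}(v)$. For $x\in\Phi$, put $U_x=Y(x)/\varphi(L_v(x))$, so that
$$0\le U_x\le\min\{W_v(x),2^{rn}\}.$$
We must show that the average of $U_x$ over $\Phi$ is close to 1. Since $\mathbb EW_v(x)=1$,
$$0\le1-\mathbb EU_x\le\sum_u2^{-srn}\,\mathbb E\bigl[W_v(x)W_u(x)^s\bigr]\le n\,8^s\,2^{-s(r-r')n}.\tag{4}$$

Set $\gamma=\frac15\min\{\beta,\,1-\bar\alpha-3\delta-r\}$ and $m=\lceil2/\gamma\rceil$. We claim that
$$\mathbb E\Bigl(\frac1{|\Phi|}\sum_{x\in\Phi}(U_x-\mathbb EU_x)\Bigr)^{2m}=O(2^{-4\gamma dm}).\tag{5}$$

Expand the left-hand side as an average over tuples $(x^1,\dots,x^{2m})\in\Phi^{2m}$. Let $J(x,y)$ be the set of nodes $u\ne v$ at which $x$ and $y$ read the same entry. Call two positions $i,i'$ *linked* if $J(x^i,x^{i'})\neq\varnothing$.

If some position is linked to no other, the term vanishes by independence. Otherwise, the link graph has at most $m$ components. The tuple can then be reordered so that at least $m$ positions are linked to an earlier one. At the cost of a factor $(2m)!$, it suffices to bound the absolute values of the terms with this property.

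Put $j_1=0$ and $j_i=\max_{i'<i}|J(x^i,x^{i'})|$ for $i\ge2$. Let
$$\omega(j)=\begin{cases}8^{2mj}&\text{if }j<j_0,\\2^{rn}&\text{if }j\ge j_0.\end{cases}$$
For every set $I$ of positions,
$$\mathbb E\prod_{i\in I}U_{x^i}\le\prod_{i=1}^{2m}\omega(j_i).$$
To see this, use $U_{x^i}\le2^{rn}$ if $j_i\ge j_0$. Otherwise use $U_{x^i}\le W_v(x^i)$, and bound by 8 each of the at most $2mj_i$ factors whose entry is read at an earlier position. The remaining factors involve distinct entries, so they are independent with mean 1. As $0\le\mathbb EU_x\le1$, each term of the expansion is at most $4^m\prod_i\omega(j_i)$ in absolute value.

A uniform element of $\Phi$ agrees with a given one on $\mathit{Pre}(J)$ with probability $2^{-|\mathit{Pre}(J)\setminus\mathit{Fam}(v)|}$. Hence, by (G4), for any fixed earlier assignments, the average of $\mathbf 1[j_i\ge1]\,\omega(j_i)$ over $x^i$ is at most
$$2m\Bigl(\sum_{j\ge1}\bigl(n\,8^{2m}\,2^{-\beta d}\bigr)^j+n^{j_0}\,2^{-(1-\bar\alpha-3\delta-r)n}\Bigr)\le2^{-4\gamma d}.$$
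The average of $\mathbf 1[j_i=0]\,\omega(j_i)$ is at most 1. Now fix the set of positions with $j_i\ge1$, which has at least $m$ elements, and average over $x^{2m},\dots,x^1$ in turn. Summing over the at most $4^m$ such sets proves (5).

By Markov's inequality, the centered average in (5) exceeds $2^{-\gamma d}$ in absolute value with probability $O(2^{-2\gamma dm})=O(2^{-4d})$. By (G1), there are at most $n2^{2d+1}$ pairs $(v,\Phi)$. A union bound and (4) finish the proof. ∎

### Proof of Lemma 3

Fix $v$. Put $\xi=q_v-\frac12$ and $\sigma^2=\mathbb E_{p\sim\lambda}([p]_\tau-\frac12)^2$. The entries of $\xi$ have mean zero, and $\sigma^2$ is bounded away from zero by admissibility. Define the projections
$$P=\prod_{u\ne v}(\mathrm{Id}-A_{\mathit{Fam}(u)}),\qquad Q=\mathrm{Id}-P.$$
Both preserve the space of functions that depend only on $\mathit{Pre}(v)$.

*A short expansion of $Q$.* Call $S\subseteq V$ *covered* if $S\subseteq\mathit{Fam}(u)$ for some $u\ne v$. The characters $\chi_S=\prod_{u\in S}(2x_u-1)$ form an orthogonal basis of all functions. The operator $A_{S'}$ fixes $\chi_S$ if $S\subseteq S'$ and annihilates it otherwise. So $Q$ projects onto the characters of covered sets, and the projection onto $\chi_S$ is
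$$\Pi_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}A_{S'}.$$
For non-empty $J\subseteq V\setminus\{v\}$, let $F(J)=\bigcap_{u\in J}\mathit{Fam}(u)$. Expanding $P$ gives $Q=\sum_J(-1)^{|J|+1}A_{F(J)}$. By (G3), the terms with $|J|\ge k$ annihilate every $\chi_S$ with $|S|\ge k$. Therefore
$$Q=\sum_{\substack{|S|<k\\S\text{ covered}}}\Pi_S+\sum_{0<|J|<k}(-1)^{|J|+1}A_{F(J)}\Bigl(\mathrm{Id}-\sum_{|S|<k}\Pi_S\Bigr).$$
This expresses $Q$ as a linear combination of operators $A_S$ with $S$ covered. The absolute values of the coefficients sum to at most $n^{2k}+n^k(1+n^{2k})\le M$, where $M=n^{4k}$. In particular, $\|Q\|\le M$.

For any function $\zeta$, we have $A_S\zeta A_{S'}=A_S(A_{S\cup S'}\zeta)A_{S'}$, and this operator has norm at most $\|A_{S\cup S'}\zeta\|$. Further averaging does not increase the norm. So (3) gives, w.h.p. for all $v$ at once,
$$\|Q\xi Q\|,\ \|Q(\xi^2-\sigma^2)Q\|\ \le\ M^22^{-\beta d/4}=o(1).\tag{6}$$

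*Correcting one table.* For a function $t$ of the parents of $v$, define
$$B_2=\sigma^{-2}P\xi Qt,\qquad B_1=P(t-\xi B_2),\qquad R_vt=2\chi_{\{v\}}B_1-B_2 .$$
Then $\|R_v\|=O(M^3)$.

Let $u\ne v$. The operator $A_{\mathit{Fam}(u)}$ annihilates $B_1$ and $B_2$. It also annihilates $\chi_{\{v\}}B_1$: if $v\in\mathit{Fam}(u)$, the character factors out, and otherwise averaging over $x_v$ gives zero. Thus $R_vt$ has sum zero and $(TR_vt)_u=0$.

Since $x_v-q_v=\frac12\chi_{\{v\}}-\xi$, we have $(TR_vt)_v=B_1+\xi B_2$. Consequently,
$$t-(TR_vt)_v=Qt-\sigma^{-2}Q\xi P\xi Qt=\sigma^{-2}\bigl((Q\xi Q)^2-Q(\xi^2-\sigma^2)Q\bigr)t .$$
By (6), this has norm $o(1)\|t\|$.

*Correcting all tables.* Let $R_0$ map a tuple $(t_v)_v$ to $\sum_vR_vt_v$. Then $\|\mathrm{Id}-TR_0\|\le\frac12$. So $R=R_0(TR_0)^{-1}$ is a right inverse of $T$ with norm $O(nM^3)\le K$, and its range consists of functions of sum zero. ∎

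### Proof of Lemma 4

Take $\tau=n^{-Ck}$ with $C=\max\{1,16/\nu\}$, and put $\eta=\tau/2$. Then $\tau\le n^{-2}$ and $1/\eta=2^{o(d)}$. Define
$$\kappa(p)=\frac{p}{[p]_\tau},\qquad \Gamma=\prod_u\kappa(L_u),\qquad \Gamma_v=\prod_{u\ne v}\kappa(L_u).$$
We have $0<\Gamma_v\le(1-\tau)^{-n}\le2$, and hence
$$|\Gamma_v-1|\le\sum_{u\ne v}\mathbf 1\bigl[p_u\notin[\tau,1-\tau]\bigr].$$
By (3), w.h.p. for all $v$,
$$\bigl\|A_{\mathit{Fam}(v)}|\Gamma_v-1|\bigr\|\le\theta:=n\bigl(2\lambda((0,\tau))+2^{-\beta d/4}\bigr).\tag{7}$$
Since $\lambda((0,\tau))=O(n^{-16k})$, we have $K\theta=o(1)$.

*Rescaling the constraints.* Define
$$(Df)_v=A_{\mathit{Pre}(v)}\Bigl[\frac{x_v-q_v}{\kappa(L_v)}\,f\Bigr].$$
Checking both values of $x_v$ shows that
$$\frac{x_v-q_v}{\kappa(L_v)}=\frac{q_v(1-q_v)}{p_v(1-p_v)}\,(x_v-p_v).$$
The fraction on the right is positive and depends only on the parents of $v$. So it suffices to find $f>0$ with $Df=0$ and to normalize it.

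Let $T'f=D(\Gamma f)$. By (7), $\|T'-T\|\le\theta$. With $R$ from Lemma 3, we get $\|T'R-\mathrm{Id}\|\le K\theta\le\frac12$. Thus $R'=R(T'R)^{-1}$ is a right inverse of $T'$ with $\|R'\|\le2K$.

*A positive approximate solution.* Let $\psi=g-\eta\kappa$. As $\eta\kappa(p)\le p/2\le g(p)/2$, we have $0<\psi\le g$. Moreover, $z:=\mathbb E\psi=1-o(1)$. Apply Lemma 2 to $\varphi=\psi/z$, and put
$$f_0=zY+\eta\Gamma .$$
By that lemma and (7),
$$A_{\mathit{Fam}(v)}f_0=g(L_v)+\psi(L_v)\,e_v+\eta\,\kappa(L_v)\,e'_v,\qquad \|e_v\|\le2^{-\Omega(d)},\quad\|e_v'\|\le\theta .$$
The component $(Df_0)_v$ depends only on this average. The term $g(L_v)$ contributes zero, because $g(p)(1-p)=g(1-p)\,p$. Also,
$$\psi(p)/\kappa(p)\le2^{1-\alpha_c}\,[p]_\tau\,2^{h(p)}\le4 .$$
It follows that $\|Df_0\|\le2^{-\Omega(d)}+\eta\theta$, and therefore
$$\|R'Df_0\|\le2K\bigl(2^{-\Omega(d)}+\eta\theta\bigr)=o(\eta).$$

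The function
$$f=f_0-\Gamma\cdot R'Df_0=zY+\Gamma\cdot(\eta-R'Df_0)$$
is thus strictly positive, and $Df=Df_0-T'R'Df_0=0$. ∎

### Proof of Lemma 5

Put $k_1=\lceil2/(a-b)\rceil$ and $\varepsilon'=(a-b)/4$. Choose a constant integer $k_2\ge1/(1-a)$ with $\exp(-2(\alpha_0-a)^2k_2)\le\varepsilon'/2$. Let $m=\lceil C\log n\rceil$ for a sufficiently large constant $C$. The following hold w.h.p.

- **(H1)** Every node has at least $an$ parents.
- **(H2)** For every set of $m$ nodes, fewer than $m$ nodes have no parent in it.
- **(H3)** For every set of $k_2$ nodes, at most $\varepsilon'n$ nodes have fewer than $ak_2$ parents in it.

Property (H1) follows from Hoeffding's inequality. Property (H2) fails with probability at most $n^{2m}(1-\alpha_0)^{m(m-1)}=o(1)$. For (H3), the nodes outside the given set have too few parents in it independently, each with probability at most $\varepsilon'/2$. Hoeffding's inequality and a union bound over $n^{k_2}$ sets give the assertion.

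Fix such a graph. We show that w.h.p. two kinds of configuration are absent.

*(i) Distant witnesses.* These consist of an assignment $y$, nodes $v_1,\dots,v_{k_1}$, and heavy assignments $x^1,\dots,x^{k_1}$ at pairwise distance at least $m$, where $x^i$ agrees with $y$ on $\mathit{Pre}(v_i)$.

By (H1), there are at most $2^nn^{k_1}2^{(1-a)nk_1}$ candidates. By (H2), any two of the $x^i$ read the same entry at fewer than $m$ nodes. At all but $O(\log n)$ nodes, the $k_1$ entries read are therefore distinct, so $\mathbb E\prod_iw(x^i)\le2^{O(\log n)}$. By Markov's inequality, the expected number of configurations is at most
$$2^{\,n-(a-b)nk_1+O(\log n)}=o(1).$$

*(ii) Close witnesses.* These consist of an assignment $y$, distinct nodes $v_1,\dots,v_{k_2}$, and heavy assignments $x^1,\dots,x^{k_2}$ within distance $m^2$ of $y$, where $x^i$ differs from $y$ at $v_j$ exactly when $i=j$.

There are at most $2^{n+o(n)}$ candidates. Fix one and put $s=1/((1-a)k_2)\le1$. If $v_i\in\mathit{Pre}(u)$, then $x^i$ reads an entry of $u$ that no other $x^j$ reads. So if $u$ has at least $ak_2$ of the $v_i$ as parents, each of its entries is read by at most $1/s$ of the assignments.

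Consider an entry read by $j\le1/s$ assignments. By the inequalities of Hölder and Jensen, the product of the corresponding factors $\hat g(L_u(x^i))^s$ has mean at most $\mathbb E\hat g^{\,sj}\le1$. Such nodes $u$ thus contribute at most 1 to $\mathbb E\prod_iw(x^i)^s$. By (H3), at most $\varepsilon'n$ nodes remain, and each contributes at most $4^{sk_2}=4^{1/(1-a)}$.

By Markov's inequality, all $x^i$ are heavy with probability at most
$$2^{-n(1-b-2\varepsilon')/(1-a)} .$$
Since $1-b-2\varepsilon'>1-a$, the expected number of configurations is $o(1)$.

*Counting exposed nodes.* Assume that neither configuration occurs, and fix $y$. For each node $v$ exposed at $y$, choose a heavy witness $x^v$. Let $\Delta_v$ be the set on which $x^v$ differs from $y$. Then $v\in\Delta_v$ and $\Delta_v\cap\mathit{Pre}(v)=\varnothing$.

First consider the exposed nodes with $|\Delta_v|\le m^2$. Among them, draw an arc from $v$ to each $u\in\Delta_v\setminus\{v\}$. All out-degrees are below $m^2$, so the underlying graph can be colored greedily with $2m^2$ colors. A color class with $k_2$ nodes would give configuration (ii). Hence there are fewer than $2k_2m^2$ such nodes.

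Among the remaining exposed nodes, take a maximal set $N$ whose witnesses have pairwise distance at least $m$. Since configuration (i) is absent, $|N|<k_1$. For each remaining exposed node $u$, there is $v\in N$ such that $x^u$ and $x^v$ have distance less than $m$. Then
$$|\mathit{Pre}(u)\cap\Delta_v|\le|\Delta_v\setminus\Delta_u|<m .$$
Fix $m$ disjoint subsets of $\Delta_v$, each of size $m$. The node $u$ has no parent in at least one of them. By (H2), each $v\in N$ accounts for fewer than $m^2$ nodes $u$.

Altogether, at most $(2k_2+k_1)m^2=O(\log^2n)$ nodes are exposed at $y$. ∎

### Proof of Lemma 6

Choose $\rho>0$ with $\lambda((1-\rho,1))\le1/32$. A fixed assignment has at least $n/2$ likelihoods above $1-\rho$ with probability at most $2^n32^{-n/2}=2^{-3n/2}$. So w.h.p.
$$\sum_v(1-L_v(x))\ge\rho n/2\qquad\text{for every }x.\tag{8}$$

Let $\mu$ be any distribution, and let $\Sigma$ be the set of heavy assignments. Obtain $\mu_v$ by drawing $x$ from $\mu$ and then redrawing $x_v$ from its table. The marginals of $\mu$ and $\mu_v$ on $\mathit{Fam}(v)$ have total variation distance $\operatorname{def}_v(\mu)$.

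By (1), $\mathbb E_{\mu_v}\log g(L_v)=1-\alpha_c$. Put $C'=\sup\log\hat g-\inf\log\hat g$. Since $\log\hat g\ge\log g-(b-\alpha_c)/2$, it follows that
$$\mathbb E_\mu\log\hat g(L_v)\ge1-b+\frac{b-\alpha_c}2-C'\operatorname{def}_v(\mu).$$
On the other hand, $\log w\le2n$ everywhere, so $\mathbb E_\mu\log w\le(1-b)n+2n\,\mu(\Sigma)$. Summing over $v$ and comparing gives
$$\mu(\Sigma)\ge\frac{b-\alpha_c}4-\frac{C'}2\operatorname{def}(\mu).\tag{9}$$

Redrawing changes $x_v$ with probability $1-L_v(x)$. If this happens and $x$ is heavy, then $v$ is exposed at the resulting assignment. Whether $v$ is exposed depends only on the values on $\mathit{Fam}(v)$. Hence
$$\mu\{y:v\text{ is exposed at }y\}\ge\mathbb E_\mu\bigl[\mathbf 1_\Sigma\,(1-L_v)\bigr]-\operatorname{def}_v(\mu).$$
Averaging over $v$ and applying (8) and (9) proves the lemma with $c_1=\rho(b-\alpha_c)/8$ and $c_2=1+\rho C'/4$. ∎
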